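\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main-theorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\F}{\mathsf{F}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{The $\mu$-calculus' Decidability and Lyndon Interpolation\\
Transfer to Fusions, but its Completeness Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

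\begin{abstract}
The fusion of two classes of Kripke frames puts one relation from each class on a common set of worlds.
The classical transfer theorems reduce the modal logic of a fusion to the logics of its factors, but their proofs do not apply to fixed-point formulas, which can switch between the relations infinitely often.
We consider any two non-empty classes closed under isomorphic copies and disjoint unions.
We show that the valid $\mu$-sentences of the factors determine those of the fusion, and that decidability, Lyndon interpolation, and uniform Lyndon interpolation transfer.
We also show that completeness does not transfer.
Kozen's proof system, even with all valid $\mu$-sentences of both factors as axioms, is incomplete over $\mathsf{S4.3}\otimes\mathsf{S5}$, and over the fusion of $\mathsf{K}$ with any class whose $\mu$-calculus lacks Lyndon interpolation.
\end{abstract}

\section{Introduction}
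The modal $\mu$-calculus allows modal formulas to be defined by recursion.
Recursion can be much stronger over a combination of two classes of frames than over either class.
Alberucci and Facchini \cite{af} showed that fixed-point operators can be eliminated over $\mathsf{S5}$ frames.
Pacheco \cite{pacheco} showed that two $\mathsf{S5}$ relations already give a strict alternation hierarchy, as do most other pairs of classes.
We ask how much the $\mu$-calculi of two classes still tell us about the $\mu$-calculus of their combination.

Let $\F_0$ and $\F_1$ be classes of unimodal frames.
Their \emph{fusion} $\F_0\otimes\F_1$ consists of the frames $\tuple{W,R_0,R_1}$ with $\tuple{W,R_i}\in\F_i$ for $i=0,1$.
Without fixed-points, our question is answered by the theorems of Kracht and Wolter \cite{kw}, Fine and Schurz \cite{fs}, and Wolter \cite{wolter}: completeness, the finite model property, decidability, and interpolation pass from the factors to the fusion.
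These theorems use the fact that a modal formula switches between the two modalities a bounded number of times.
A formula such as $\mu X.P\lor\Diamond_0\Box_1X$ has no such bound, and the finite model property is known to fail for the $\mu$-calculus over $\mathsf{S5}\otimes\mathsf{S5}$ \cite{dl}.

The positive results with fixed-points that we know of concern particular factors.
Aceto et al.\ \cite{aceto} proved decidability when the factors are defined by axioms among $D$, $T$, $B$, $4$, and $5$.
Rogozin and Shapirovsky \cite{rs} treated propositional dynamic logic over factors which admit filtration.
Kloibhofer and Venema \cite{kv} proved Craig interpolation in the related setting of converse modalities.

Write $\Th(\F)$ for the set of $\mu$-sentences valid over $\F$.
Write $\Lo_0\otimes_\mu\Lo_1$ for the closure of $\Lo_0\cup\Lo_1$ under substitution and the axioms and rules of Kozen \cite{kozen}.
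Following \cite{pacheco}, $\circ\to\circ$ is a subframe of $\F$ if some frame of $\F$ has an edge between two different worlds.
We will prove:

\begin{main-theorem}
Let $\F_0$ and $\F_1$ be non-empty classes of unimodal frames, each closed under isomorphic copies and disjoint unions.
\begin{enumerate}
\item $\Th(\F_0\otimes\F_1)$ depends only on $\Th(\F_0)$ and $\Th(\F_1)$. It is decidable iff both of them are.
\item $\Th(\F_0\otimes\F_1)$ has Lyndon interpolation iff both $\Th(\F_0)$ and $\Th(\F_1)$ do. The same holds for uniform Lyndon interpolation.
\end{enumerate}
On the other hand, $\Th(\F_0)\otimes_\mu\Th(\F_1)$ is not the theory of any class of frames if
\begin{enumerate}
\item[3.] $\Th(\F_0)$ lacks Lyndon interpolation and $\F_1$ is the class of all frames; or
\item[4.] $\F_0$ is the class of $\mathsf{K4.3}$ frames or of $\mathsf{S4.3}$ frames, and $\circ\to\circ$ is a subframe of $\F_1$.
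\end{enumerate}
\end{main-theorem}

\begin{corollary}
Let $\Lo_0$ and $\Lo_1$ be consistent normal unimodal logics.
\begin{enumerate}
\item[(a)] If both are decidable and locally tabular, the $\mu$-calculus over $\Lo_0\otimes\Lo_1$ frames is decidable.
\item[(b)] If both are among $\mathsf{KD45}$ and $\mathsf{S5}$, it has uniform Lyndon interpolation.
\item[(c)] If $\Lo_0\in\{\mathsf{K4.3},\mathsf{S4.3}\}$ and $\Lo_1\in\{\mathsf{K},\mathsf{K4},\mathsf{S4},\mathsf{KD45},\mathsf{S5},\mathsf{GL},\mathsf{K4.3},\mathsf{S4.3}\}$, it is not axiomatized by adding $\Lo_0$ and $\Lo_1$ to Kozen's system.
\end{enumerate}
\end{corollary}

For Items 1 and 2, we glue unimodal models into a tree, as in the classical proofs.
The difficulty is that a play of the evaluation game may enter a component and later leave through the world where it entered, and a $\mu$-formula cannot recognize that world.
We summarize such detours by annotations like those Vardi \cite{vardi} uses for two-way automata, and show that unimodal $\mu$-sentences suffice to check them.
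This reduces satisfiability to a finite game.
Interpolants are read off strategies in this game, in the spirit of the automata-based proof of D'Agostino and Hollenberg \cite{dh}.

Items 3 and 4 contrast with the completeness theorem of Walukiewicz \cite{wal} and its extension by Enqvist, Seifan, and Venema \cite{esv}.
The unprovable sentence says that two sets, defined by a simultaneous induction which preserves disjointness, are disjoint.
In Item 4 it has no alternation at all.
We refute it in a model where fixed-points are computed among admissible sets, a kind of semantics which goes back to \cite{akm}.
The shape of the model, with chains of type $\mathbb{N}$ beside a chain of type $\mathbb{Z}$, is inspired by the model of Berardi and Tatsuta \cite{bt} separating induction from cyclic proofs.

\paragraph{Outline}
Section \ref{sec:prelim} fixes notation and lists the results we use.
Section \ref{sec:games} defines the satisfiability game, and Section \ref{sec:transfer} derives Items 1 and 2.
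Section \ref{sec:admissible} constructs the models with admissible sets, and Section \ref{sec:finish} uses them to prove Items 3 and 4.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The $\mu$-calculus}
Formulas are built from \emph{literals} $P$ and $\neg P$ and from variables $X$ by $\land$, $\lor$, $\Box_i$, $\Diamond_i$, $\mu X$, and $\nu X$.
They have their usual values on Kripke models.
A \emph{sentence} has no free variables.
We put $\top:=\nu X.X$ and $\bot:=\mu X.X$, and negate sentences by duality.
We assume that no variable is bound twice, or is both free and bound, in one formula.
An \emph{$i$-sentence} uses only the modalities with index $i$, and $\Box_i^*\varphi$ abbreviates $\nu X.\varphi\land\Box_iX$.
The set of literals occurring in $\varphi$ is $\lit(\varphi)$; an occurrence of $\neg P$ does not count as one of $P$.

\paragraph{Games}
The evaluation game of a sentence $\varphi$ is a parity game between Verifier and Refuter on positions $\tuple{\theta,w}$, where $\theta\in\Sub(\varphi)$ and $w$ is a world.
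The priority $\Omega(\theta)$ of a position depends only on $\theta$, and is $0$ unless $\theta$ is a fixed-point formula.
Verifier wins an infinite play iff the greatest priority seen infinitely often is even.
She wins from $\tuple{\varphi,w}$ iff $\varphi$ holds at $w$, and one positional strategy wins from all her winning positions \cite{bw}.
The priority of a finite path is the greatest priority on it.

We also use the standard translation of systems of fixed-point equations into formulas.
\begin{proposition}[see \cite{an,bkmp}]
\label{prop:systems}
Let $p$ range over a finite set of states, each with a priority and a formula $\gamma_p$ whose free variables are among the $X_q$.
Consider the following game on a Kripke model.
At $\tuple{p,r}$, Verifier chooses values for the variables which make $\gamma_p$ true at $r$.
Refuter then moves to some $\tuple{q,w}$ with $w$ in the value of $X_q$.
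A player who cannot move loses, and infinite plays are decided by the parity condition.
For each $p$, one can compute a sentence which holds at $r$ iff Verifier wins from $\tuple{p,r}$.
All of its literals occur in the $\gamma_q$.
\end{proposition}

By the theorem of B\"uchi and Landweber \cite{bl}, the winner of a game on a finite graph with an $\omega$-regular winning condition is computable, and has a finite-memory winning strategy.

\paragraph{Logics}
A \emph{$\mu$-logic} is a set of sentences which contains the axioms of $\mathsf{K}$ for each modality and the axioms $\psi(\mu X.\psi)\to\mu X.\psi$, and is closed under \emph{modus ponens}, necessitation, substitution, and the induction rule: from $\psi(\varphi)\to\varphi$ infer $\mu X.\psi\to\varphi$.
Thus $\Lo_0\otimes_\mu\Lo_1$ is the least bimodal $\mu$-logic containing $\Lo_0\cup\Lo_1$.
Substitutions can be pushed to the axioms.
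So each member of $\Lo_0\otimes_\mu\Lo_1$ is derived without that rule from finitely many substitution instances of members of $\Lo_0\cup\Lo_1$.
The least $\mu$-logic is the theory of all frames \cite{wal}.

\paragraph{Interpolation}
A $\mu$-logic $\Lo$ has \emph{Lyndon interpolation} iff for each $\varphi\to\chi\in\Lo$ there is a sentence $\theta$ with $\varphi\to\theta\in\Lo$, $\theta\to\chi\in\Lo$, and $\lit(\theta)\subseteq\lit(\varphi)\cap\lit(\chi)$.
The theory of all frames has this property \cite{al}.
The logic has \emph{uniform Lyndon interpolation} \cite{kurahashi} iff for each $\varphi$ and $\mathcal{L}\subseteq\lit(\varphi)$ there is a sentence $\theta$ with $\varphi\to\theta\in\Lo$ and $\lit(\theta)\subseteq\mathcal{L}$, such that $\theta\to\chi\in\Lo$ whenever $\varphi\to\chi\in\Lo$ and $\lit(\varphi)\cap\lit(\chi)\subseteq\mathcal{L}$.

\section{Satisfiability games}
\label{sec:games}
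Fix $\F_0$ and $\F_1$ as in the Main Theorem, and a bimodal sentence $\varphi$.
A formula is \emph{of side $i$} if it begins with $\Box_i$ or $\Diamond_i$.
An \emph{arc} is a triple $(\theta,m,\theta')$, where $\theta,\theta'\in\Sub(\varphi)$ and $m$ is a priority.
A \emph{label} is a triple $\ell=(\delta,\Delta,\rho)$, where $\Delta\subseteq\Sub(\varphi)$ and $\delta,\rho$ are sets of arcs.
At a world $w$ of a pointed model, $\Delta$ will list the formulas claimed at $w$, $\delta$ the paths from the root to $w$, and $\rho$ the paths from $w$ back to $w$.

Take a frame for modality $i$ whose worlds $w$ carry labels $(\delta_w,\Delta_w,\rho_w)$.
The \emph{local game} from $\tuple{\theta_0,r}$ starts at $\tuple{\theta_0,\Omega(\theta_0),\theta_0,r}$.
At a position $\tuple{\theta_0,m,\theta,w}$ the rules are as follows.
\begin{itemize}
\item If $\theta$ is a literal, the play ends, and Verifier wins iff $\theta\in\Delta_w$.
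\item If $\theta$ is of side $1-i$, Verifier loses unless $\theta\in\Delta_w$ and $(\theta_0,m,\theta)\in\delta_w$.
If both hold, Refuter chooses $(\theta,m',\theta')\in\rho_w$ with $\theta'$ of side $i$.
The play goes to $\tuple{\theta_0,\max(m,m'),\theta',w}$ by a move of priority $m'$.
\item Otherwise the owner of $\tuple{\theta,w}$ moves to some $\tuple{\theta',w'}$ as in the evaluation game.
The play goes to $\tuple{\theta_0,\max(m,\Omega(\theta')),\theta',w'}$ by a move of priority $\Omega(\theta')$.
\end{itemize}
A player who cannot move loses, and infinite plays are decided by the priorities of the moves.

Represent each label $\ell$ by a fresh propositional symbol $L_\ell$.
Apart from the world, a position holds finitely much information, and each move stays at the world or follows an edge.
So Proposition \ref{prop:systems} gives an $i$-sentence $\Win^i_{\theta_0}$ in the symbols $L_\ell$ which holds at $r$ iff Verifier wins the local game from $\tuple{\theta_0,r}$.
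Let $\Lab$ be the propositional formula saying that exactly one $L_\ell$ holds, and that each $L_{(\delta,\Delta,\rho)}$ implies the literals in $\Delta$.

A \emph{task} is either the initial task $\iota$, of side $0$, or a triple $(i,\Delta,\rho)$, of side $i$.
Define
\begin{align*}
\Loc_\iota &:= \Box_0^*\Lab\land\Win^0_\varphi,\\
\Loc_{(i,\Delta,\rho)} &:= \Box_i^*\Lab\land L_{(\rho,\Delta,\rho)}\land\bigwedge\{\Win^i_\theta\mid\theta\in\Delta\text{ is of side }i\}.
\end{align*}
Apart from the label symbols, these sentences use only literals of $\varphi$.
If the current task has side $i$, the label $(\delta,\Delta,\rho)$ \emph{leads to} the task $(1-i,\Delta,\rho)$.

A \emph{trace} through a sequence of labels $(\delta_k,\Delta_k,\rho_k)_{k\in\mathbb{N}}$ is a sequence of arcs $(\theta_k,m_k,\theta_{k+1})\in\delta_k$ such that $\theta_0=\varphi$ and $\theta_k$ is of side $k\bmod 2$ for $k\geq1$.
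The sequence of labels is \emph{good} if $\limsup_k m_k$ is even on all traces.
A nondeterministic automaton can guess a trace violating this, so the good sequences form an $\omega$-regular set.

\begin{lemma}
\label{lem:labels}
Suppose $M,w_0\models\varphi$.
There are labels $\ell(r,w)=(\delta(r,w),\Delta(w),\rho(w))$, for all worlds $r,w$ of $M$, such that:
\begin{enumerate}
\item if every $w$ is labeled by $\ell(r,w)$, then $r$ satisfies $\Loc_{(i,\Delta(r),\rho(r))}$ for $i=0,1$, and also $\Loc_\iota$ when $r=w_0$;
\item for all worlds $w_1,w_2,\dots$, the sequence $\ell(w_0,w_1),\ell(w_1,w_2),\dots$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta(w)$ be the set of $\theta$ such that Verifier wins the evaluation game from $\tuple{\theta,w}$.
Let $\sigma$ be a positional strategy winning from all these positions.
Put $(\theta,m,\theta')$ in $\delta(r,w)$ iff $\theta\in\Delta(r)$ and some path of priority $m$ from $\tuple{\theta,r}$ to $\tuple{\theta',w}$ follows $\sigma$.
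Put $\rho(w):=\delta(w,w)$.

Then $\Lab$ holds everywhere, and the label of $r$ is $(\rho(r),\Delta(r),\rho(r))$.
In a local game from $\tuple{\theta_0,r}$ with $\theta_0\in\Delta(r)$, let Verifier follow $\sigma$.
Replace each arc chosen by Refuter by a path witnessing it; this path has at least one move, since its ends have different sides.
The result is a play of the evaluation game which follows $\sigma$ from a winning position.
Hence all tests of the local game succeed, and infinite local plays satisfy the parity condition.
This proves the first claim.
In the same way, a trace expands to an infinite play from $\tuple{\varphi,w_0}$ following $\sigma$, which proves the second.
\end{proof}

For interpolation, we need to treat two sentences $\varphi$ and $\psi$ side by side.
We mark the tasks, labels, and formulas belonging to $\psi$ with primes, and use disjoint sets of label symbols.
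The \emph{satisfiability game} $\mathcal{S}(\varphi,\psi)$ is played by Builder and Pathfinder, starting from $(\iota,\iota')$.
At a pair $(\tau,\tau')$ of tasks of side $i$, Builder chooses a set $\Lambda$ of pairs of labels such that
\begin{equation}
\label{eq:legal}
\Loc_\tau\land\Loc'_{\tau'}\land\Box_i^*\bigvee_{(\ell,\ell')\in\Lambda}(L_\ell\land L'_{\ell'})
\end{equation}
is satisfiable over $\F_i$; she loses if there is none.
Pathfinder chooses $(\ell,\ell')\in\Lambda$, and the play continues from the tasks these labels lead to.
Builder wins an infinite play iff both sequences of labels are good.

\begin{proposition}
\label{prop:sat}
Builder wins $\mathcal{S}(\varphi,\psi)$ iff $\varphi\land\psi$ is satisfiable over $\F_0\otimes\F_1$.
\end{proposition}
\begin{proof}
Suppose $M,w_0\models\varphi\land\psi$, where the frame of $M$ is in $\F_0\otimes\F_1$.
Apply Lemma \ref{lem:labels} to both sentences.
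In round $k$, Builder has a world $w_k$ and plays the set of all pairs $(\ell(w_k,w),\ell'(w_k,w))$.
She lets $w_{k+1}$ be a world giving the pair Pathfinder chooses.
By the lemma, her moves are legal and she wins.

Conversely, fix a winning strategy for Builder.
We construct a tree of pointed unimodal models $(C_s,r_s)$, with sides alternating along branches.
Some nodes $s$ are \emph{live}.
A live node comes with a finite play following the strategy, and $(C_s,r_s)$ witnesses \eqref{eq:legal} for Builder's next move.
The root $\varepsilon$ is live and comes with the empty play.
A node $s$ has a child $sw$ for each world $w\neq r_s$ of $C_s$, and $\varepsilon$ also has one for $w=r_\varepsilon$.
If $s$ is live and $w$ is reachable from $r_s$ in zero or more steps, then $sw$ is live, and its play is obtained by letting Pathfinder choose the labels of $w$.
Otherwise $C_{sw}$ is any pointed model on a frame of the other class.

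Form a model $N$ from disjoint copies of the $C_s$ by identifying $r_{sw}$ with $w$.
The resulting world keeps the valuation of $w$ in $C_s$.
Each world lies in exactly one component of each side.
By closure under disjoint unions, the frame of $N$ is in $\F_0\otimes\F_1$.

We show that $N,r_\varepsilon\models\varphi$; the proof for $\psi$ is the same.
Verifier keeps a stack of local plays, one for each node on a path from $\varepsilon$ to a live node $s$, and follows a winning strategy in each.
She starts with the local play from $\tuple{\varphi,r_\varepsilon}$.
When the evaluation game is at $\tuple{\theta,w}$, the top play is at some $\tuple{\theta_0,m,\theta,w}$ in $C_s$.
Let $i$ be the side of $s$.
If $\theta$ is not of side $1-i$, the two games offer the same moves, and she copies moves between them.
If $\theta$ is of side $1-i$, there are two cases.

\emph{Case 1.} $w\neq r_s$ or $s=\varepsilon$.
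Since $\theta\in\Delta_w$, the sentence $\Win^{1-i}_\theta$ holds at $r_{sw}$.
She suspends the current play and pushes a local play from $\tuple{\theta,r_{sw}}$.

\emph{Case 2.} $w=r_s$ and $s=s'v$.
The label of $r_s$ in $C_s$ is $(\rho_v,\Delta_v,\rho_v)$, so $(\theta_0,m,\theta)\in\rho_v$.
This arc is a legal move for Refuter in the play suspended at $v$.
She pops the top play and makes that move for him.

In both cases the next move of the evaluation game takes place in the new top component.
Verifier is never stuck.
If the play ends at a literal, this literal belongs to the set $\Delta$ of the current world.
Identified worlds have the same $\Delta$, so the literal is true by $\Lab$.

Now consider an infinite play.
Suppose some stack height occurs infinitely often, and take the least one.
From some time on, the local play at this height is never popped, and it becomes infinite.
Its moves cut a final part of the evaluation play into finite segments and record their priorities.
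So Verifier wins.
Otherwise the height tends to infinity.
The plays which are never resumed then determine an infinite branch of live nodes.
Their last positions give a trace through the labels of this branch, and its arcs again record the priorities of consecutive segments.
The branch follows Builder's strategy, so its labels form a good sequence, and Verifier wins.
\end{proof}

\section{Decidability and interpolation}
\label{sec:transfer}

\begin{proof}[Proof of Item 1 of the Main Theorem]
The game $\mathcal{S}(\varphi,\top)$ has a finite board and an $\omega$-regular winning condition computable from $\varphi$.
The classes $\F_i$ enter only through the satisfiability of the finitely many sentences \eqref{eq:legal}.
By Proposition \ref{prop:sat}, $\Th(\F_0\otimes\F_1)$ is determined by $\Th(\F_0)$ and $\Th(\F_1)$, and is decidable if they are.

For the converse, observe that $\Th(\F_1)$ is valid on a one-world frame.
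Indeed, a frame of $\F_1$ either has a dead end or maps onto a reflexive world by a bounded morphism.
Adding this frame to $\F_1$ and closing under copies and disjoint unions does not change $\Th(\F_1)$, and so does not change the theory of the fusion.
Hence we may assume that every frame of $\F_0$ expands to a frame of the fusion in one fixed way, with $R_1$ empty or with $R_1$ the identity.
Let $\theta^0$ result from $\theta$ by replacing $\Diamond_1\chi$ and $\Box_1\chi$ with $\bot$ and $\top$ in the first case, and with $\chi$ in the second.
Then
\begin{equation}
\label{eq:erase}
\theta\in\Th(\F_0\otimes\F_1)\quad\text{implies}\quad\theta^0\in\Th(\F_0).
\end{equation}
In particular, a $0$-sentence is valid over the fusion iff it is valid over $\F_0$.
The same argument applies to $\F_1$.
\end{proof}

\begin{proof}[Proof of Item 2 of the Main Theorem]
The map $\theta\mapsto\theta^0$ adds no literals.
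By \eqref{eq:erase} and symmetry, both interpolation properties pass from the fusion to the factors.

Suppose the factors have Lyndon interpolation and $\varphi\to\neg\psi$ is valid over the fusion.
By Proposition \ref{prop:sat}, Pathfinder has a finite-memory winning strategy in $\mathcal{S}(\varphi,\psi)$.
Fix also a deterministic parity automaton $\mathcal{A}$ for the good sequences of $\varphi$-labels.
To each finite sequence of rounds following the strategy, assign a \emph{state} $p$.
It records the current tasks $(\tau,\tau')$, Pathfinder's memory, the state of $\mathcal{A}$, and the last pair chosen, if any.
Its priority is that of the state of $\mathcal{A}$.
Let $\Pi_p$ be the set of pairs which Pathfinder chooses at $p$ in reply to some legal move.
For each $\pi\in\Pi_p$, fix one such move, and let $p\pi$ be the resulting state.

Let $i$ be the side of $\tau$.
Using fresh symbols $Z_\pi$, put
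\[
\alpha_p:=\Loc_\tau\land\Box_i^*\!\!\bigwedge_{(\ell,\ell')\in\Pi_p}\!\!(L_\ell\to Z_{(\ell,\ell')}),
\qquad
\beta_p:=\Loc'_{\tau'}\land\Box_i^*\!\!\bigwedge_{(\ell,\ell')\in\Pi_p}\!\!(L'_{\ell'}\to\neg Z_{(\ell,\ell')}).
\]
If $\alpha_p\land\beta_p$ were satisfiable over $\F_i$, the complement of $\Pi_p$ would be a legal move to which the strategy has no reply.
So $\alpha_p\to\neg\beta_p$ is in $\Th(\F_i)$ and has a Lyndon interpolant $\gamma_p$.
Each literal of $\gamma_p$ is in $\lit(\varphi)\cap\lit(\neg\psi)$ or is an unnegated $Z_\pi$.
We may therefore read $Z_\pi$ as the variable $X_{p\pi}$.
Let $\theta$ be the sentence which Proposition \ref{prop:systems} gives for the initial state.
Then $\lit(\theta)\subseteq\lit(\varphi)\cap\lit(\neg\psi)$.
Let $M$ be a model over the fusion.

Suppose $M,w_0\models\varphi$, and take the labels of Lemma \ref{lem:labels}.
At $\tuple{p,r}$, Verifier gives $Z_{(\ell,\ell')}$ the value $\{w\mid\ell(r,w)=\ell\}$.
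This ensures that, after the first round, the task $\tau$ at $\tuple{p,r}$ is always $(i,\Delta(r),\rho(r))$.
So $\alpha_p$ holds at $r$ under the labeling $\ell(r,\cdot)$.
Hence $\gamma_p$ holds at $r$, and her move is legal.
The $\varphi$-labels of an infinite play form a good sequence, which $\mathcal{A}$ accepts.
Thus $M,w_0\models\theta$.

Suppose instead that $M,w_0\models\psi$, and take the labels $\ell'(r,w)$ of Lemma \ref{lem:labels}.
Refuter maintains that, at $\tuple{p,r}$, the world $r$ satisfies $\Loc'_{\tau'}$ under the labeling $\ell'(r,\cdot)$.
A legal move of Verifier makes $\gamma_p$ true at $r$, and hence $\beta_p$ false.
So there are $\pi=(\ell,\ell')\in\Pi_p$ and a world $w$ in $Z_\pi$ with $\ell'(r,w)=\ell'$.
Refuter moves to $\tuple{p\pi,w}$.
The pairs chosen in an infinite play come from a play of $\mathcal{S}(\varphi,\psi)$ won by Pathfinder.
Their $\psi$-labels form a good sequence, so their $\varphi$-labels do not.
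Thus $M,w_0\not\models\theta$, and $\theta$ is a Lyndon interpolant.

Finally, suppose the factors have uniform Lyndon interpolation, and fix $\varphi$ and $\mathcal{L}\subseteq\lit(\varphi)$.
We now use states $q$ which record only a $\varphi$-task $\tau$, a state of $\mathcal{A}$, and the last $\varphi$-label.
Let $\bar\gamma_q$ be a uniform interpolant of
\[
\bar\alpha_q:=\Loc_\tau\land\Box_i^*\bigwedge_\ell(L_\ell\to Z_\ell)
\]
for the literals in $\mathcal{L}$ and the unnegated $Z_\ell$.
As before, these formulas define a sentence $\bar\theta$ with $\lit(\bar\theta)\subseteq\mathcal{L}$, and $\varphi\to\bar\theta$ is valid.

Let $\varphi\to\neg\psi$ be valid, with $\lit(\varphi)\cap\lit(\neg\psi)\subseteq\mathcal{L}$, and let $\theta$ be the interpolant built above.
Each of its states $p$ projects to a state $q$ of the same priority.
Substitute $Z_\ell$ for every $Z_{(\ell,\ell')}$ in $\alpha_p$ and $\gamma_p$.
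Then $\bar\alpha_q$ implies $\alpha_p$, and so $\gamma_p$.
By uniformity, $\bar\gamma_q$ implies $\gamma_p$.
Hence Verifier can reuse a winning strategy for $\bar\theta$ in the game for $\theta$.
So $\bar\theta$ implies $\theta$, which implies $\neg\psi$.
\end{proof}

The proofs from the factors to the fusion are unchanged if each side has a finite set of modalities, with $\Box_i^*$ ranging over all of them.
So these three properties also transfer to fusions of finitely many classes.

Parts (a) and (b) of the Corollary follow.
A locally tabular logic is complete for its frames, and for a modal formula $\psi$ the approximants $\psi^n(\bot)$ and $\psi^n(\top)$ stabilize up to equivalence.
So fixed-points can be eliminated without adding literals, effectively if the logic is decidable.
The logics $\mathsf{KD45}$ and $\mathsf{S5}$ are locally tabular and have uniform Lyndon interpolation \cite{kurahashi}.

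\section{Admissible fixed-points}
\label{sec:admissible}
We now build the models used for incompleteness.
They are circuits with two well-founded chains of gates, $a_k$ and $b_k$, which compute opposite values.
A third chain $h_k$ acts as the limit of both.

The set of \emph{gates} is $G=\{a_k,b_k\mid k\in\mathbb{N}\}\cup\{h_k\mid k\in\mathbb{Z}\}$.
A \emph{slot} is a pair $s=(c,d)\in\{a,b,h\}^2$ other than $(a,b)$ and $(b,a)$.
The \emph{input} $g^s$ of a gate $g$ along $s=(c,d)$ is given by
\[
a_{k+1}^s=c_k,\qquad b_{k+1}^s=d_k,\qquad h_{k+1}^s=h_k,\qquad a_0^s=b_0^s=h_{-1}.
\]
A \emph{template} is a frame $\tuple{E,R_0,R_1}$, possibly infinite, with finitely many \emph{wires} $(U,s,U')$, where $U,U'\subseteq E$ and $s$ is a slot.
It defines a frame on $G\times E$ with three relations.
The relations $R_0$ and $R_1$ are copied inside each $\{g\}\times E$.
The relation $R_2$ joins every world of $\{g\}\times U$ to every world of $\{g^s\}\times U'$, for each gate $g$ and wire $(U,s,U')$.

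A function $u$ on $G$ is \emph{regular} if $k\mapsto u(h_k)$ is periodic on $\mathbb{Z}$ and $u(a_k)=u(b_k)=u(h_k)$ for all large $k$.
Write $\vec u(g)$ for the tuple of all $u(g^s)$.
Finite tuples of regular functions are regular, and $\vec u$ is regular if $u$ is.
For $A\subseteq G\times E$, let $A_g:=\{e\mid(g,e)\in A\}$ be its \emph{section} at $g$.
We call $A$ \emph{admissible} if $g\mapsto A_g$ is regular.
Admissible sets are closed under the Boolean operations and all three pairs of modalities.

Let $V$ be a valuation by admissible sets.
The \emph{admissible value} $|\psi|_V$ is defined by the usual clauses, with two changes: $|\mu X.\psi|_V$ is the least \emph{admissible} $A$ with $|\psi|_{V[X:=A]}\subseteq A$, and dually for $\nu$.
We say $\psi$ is \emph{defined} if this gives a value to all its subformulas under all such $V$.
The value of a defined formula is monotone in its variables, and the values of fixed-point formulas are fixed-points.
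We speak of \emph{ordinary} values when we mean the Kripke semantics.

Given a defined $\psi$, extend $V$ to its bound variables, outermost first, by giving each variable the value of the formula which binds it.
Let $[\theta]$ be the admissible value of $\theta\in\Sub(\psi)$ under this extension.
Call a formula \emph{external} if it begins with $\Box_2$ or $\Diamond_2$.
Let $\psi^\flat$ result from $\psi$ by replacing each maximal external subformula $\chi$ with a fresh variable $Z_\chi$.

\begin{lemma}
\label{lem:flat}
If $\psi$ is defined, then $|\psi|_V$ is the ordinary value of $\psi^\flat$ under $V$, with each $Z_\chi$ interpreted as $[\chi]$.
\end{lemma}
\begin{proof}
We use induction on $\psi$, for all $V$.
Only the fixed-point cases need an argument, and they are dual.
Let $\psi=\mu X.\gamma$ and $A=|\psi|_V$, and let $A'$ be the ordinary value in the statement.
By the induction hypothesis, $A$ is a fixed-point of the ordinary operator given by $\gamma^\flat$.
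So $A'\subseteq A$.
The set $A'$ is admissible, since it is computed separately in each gate from sections of admissible sets.
Changing the value of $X$ from $A$ to $A'$ can only decrease the sets $[\chi]$.
So the induction hypothesis gives $|\gamma|_{V[X:=A']}\subseteq A'$, and $A\subseteq A'$.
\end{proof}

\begin{lemma}
\label{lem:exist}
Over any template, every formula is defined.
\end{lemma}
\begin{proof}
Suppose $\psi$ is defined, and fix $V$.
We show that $|\mu X.\psi|_V$ exists.
The proof for $\nu X.\psi$ is obtained by reversing all inclusions.

\emph{Step 1: a local description of the operator.}
For an admissible $A$, let $[\theta]^A$ be $[\theta]$ computed with $X:=A$.
For each gate $g$, we define a set $t^A(g)$ of pairs consisting of an external subformula of $\psi$ and a wire $(U,s,U')$.
The pair with $\Diamond_2\theta$ is included iff $[\theta]^A_g$ meets $U'$.
The pair with $\Box_2\theta$ is included iff $[\theta]^A_g$ contains $U'$.
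There are finitely many pairs, and $t^A$ is regular and monotone in $A$.

For external $\chi$, the section $[\chi]^A_g$ is a monotone function of $\vec t^A(g)$.
Apply Lemma \ref{lem:flat} to the subformulas of $\psi$, from outer ones to inner ones.
It shows that every $[\theta]^A_g$ is a monotone function of $A_g$ and $\vec t^A(g)$.
This function depends on $g$ only through the sections of finitely many values of $V$.
So there are monotone maps $F_g$ and $H_g$, regular as functions of $g$, with
\[
t^A(g)=F_g(A_g,\vec t^A(g))\quad\text{and}\quad[\psi]^A_g=H_g(A_g,\vec t^A(g)).
\]
Let $\hat H_g(\vec v)$ be the least fixed-point of $H_g(\cdot,\vec v)$ among all subsets of $E$.
Define a monotone operator $f$ on admissible sets by $f(A)_g:=\hat H_g(\vec t^A(g))$.
If $[\psi]^A\subseteq A$, then $f(A)\subseteq A$; and if $f(A)=A$, then $[\psi]^A=A$.
So it is enough to find an admissible fixed-point of $f$ contained in all admissible prefixed points of $f$.

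\emph{Step 2: the candidate.}
Let $\mathcal{Y}$ be the family of admissible sets $A\subseteq f(A)$ which are contained in all admissible prefixed points of $f$.
It contains $\emptyset$ and is closed under $f$ and binary unions.
Put $A^*:=\bigcup\mathcal{Y}$ and $t(g):=\bigcup_{A\in\mathcal{Y}}t^A(g)$.
It remains to show $A^*\in\mathcal{Y}$, for then $f(A^*)\in\mathcal{Y}$ and so $f(A^*)=A^*$.

Fix $g$.
By finiteness, all sufficiently large $A\in\mathcal{Y}$ have $t^A(g)=t(g)$ and $\vec t^A(g)=\vec t(g)$.
Since $A\subseteq f(A)\in\mathcal{Y}$, all sufficiently large $A\in\mathcal{Y}$ also have $A_g=\hat H_g(\vec t(g))$.
Therefore
\begin{equation}
\label{eq:rec}
A^*_g=\hat H_g(\vec t(g))\quad\text{and}\quad t(g)=F_g\bigl(\hat H_g(\vec t(g)),\vec t(g)\bigr).
\end{equation}
Write $x_k:=t(a_k)$, $y_k:=t(b_k)$, and $z_k:=t(h_k)$.
Let $p$ be a period of $k\mapsto(F_{h_k},H_{h_k})$.
By \eqref{eq:rec}, $(k\bmod p,z_k)_{k\in\mathbb{Z}}$ is a two-sided orbit of a map on a finite set, so it is periodic.
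By \eqref{eq:rec} again, $(x_k,y_k)$ is ultimately periodic.
Choose a common period $n$ of all these sequences, so large that $(x_k,y_k)$ is periodic from $n$ on and $H_{a_k}=H_{b_k}=H_{h_k}$ for $k\geq n$.

\emph{Step 3: comparing the chains.}
Let $k\geq n$.
For each admissible $A$, regularity gives some $l\geq n$ with $l\equiv k\pmod n$ and $t^A(h_k)=t^A(a_l)=t^A(b_l)$.
If we choose $A\in\mathcal{Y}$ with $t^A(h_k)=z_k$, this yields
\begin{equation}
\label{eq:below}
z_k\subseteq x_k\cap y_k.
\end{equation}
If $A$ is instead any admissible superset of $A^*$, then $t^A(g)\supseteq t(g)$ for all $g$, and we get $t^A(h_k)\supseteq x_k\cup y_k$.
In a slot $(c,d)$, either $c=d$ or one entry is $h$.
So, for such $A$, we have $t^A(c_k)\supseteq t(d_k)$ and $t^A(d_k)\supseteq t(c_k)$.
That is, $\vec t^A(a_{k+1})\supseteq\vec t(b_{k+1})$ and $\vec t^A(b_{k+1})\supseteq\vec t(a_{k+1})$ in every coordinate.
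By \eqref{eq:rec}, we obtain $f(A)\supseteq A^*$ and
\begin{equation}
\label{eq:above}
f(A)_{a_{k+1}}\cap f(A)_{b_{k+1}}\supseteq A^*_{a_{k+1}}\cup A^*_{b_{k+1}}.
\end{equation}

Define a set $C$ as follows.
It agrees with $A^*$ on $a_k$ and $b_k$ for $k\leq n$.
For $k>n$, its section at $a_k$, at $b_k$, and at all $h_l$ with $l\equiv k\pmod n$ is $A^*_{a_k}\cup A^*_{b_k}$.
By \eqref{eq:rec} and the choice of $n$, the set $C$ is well-defined and admissible.
By \eqref{eq:rec} and \eqref{eq:below}, it contains $A^*$.
For every admissible $A\supseteq A^*$, we have $C\subseteq f(A)$ on the gates $a_k$ and $b_k$ by \eqref{eq:above}, and then on the gates $h_k$ by regularity.
Taking $A=C$ gives $C\subseteq f(C)$.
Taking any admissible prefixed point $A$ gives $C\subseteq f(A)\subseteq A$.
So $C\in\mathcal{Y}$, and $A^*=C$.
\end{proof}

By induction on formulas, admissible values commute with negation and substitution.
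So, for a fixed $V$, the sentences whose admissible value is $G\times E$ include Kozen's axioms and are closed under \emph{modus ponens}, necessitation, and the induction rule.
The last point holds because the value of each sentence is admissible.

\section{Finishing the proof of the Main Theorem}
\label{sec:finish}
Both remaining items use a sentence of the same form.
Given formulas $\alpha^+(X,Y)$ and $\beta^+(X,Y)$ and fresh symbols $B$ and $T$, let
\[
\Phi:=(B\land T)\lor(\neg B\land\alpha^+),\qquad\Psi:=(B\land\neg T)\lor(\neg B\land\beta^+).
\]
Put $\xi:=\mu X.\Phi(X,\mu Y.\Psi(X,Y))$ and $\zeta:=\mu Y.\Psi(\xi,Y)$.
These sentences solve the system $X=\Phi$, $Y=\Psi$ in both semantics.
In the ordinary semantics they are its least solution.

\begin{lemma}
\label{lem:disjoint}
Suppose that, in all models on a frame, $\alpha^+$ and $\beta^+$ have disjoint values whenever $X$ and $Y$ do.
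Then $\neg(\xi\land\zeta)$ is valid on that frame.
\end{lemma}
\begin{proof}
The least solution is the limit of an increasing transfinite sequence of pairs starting at $(\emptyset,\emptyset)$.
Successor steps preserve disjointness by the hypothesis, and limit steps preserve it because the sequence is increasing.
\end{proof}

\begin{proof}[Proof of Item 3 of the Main Theorem]
Let $\alpha\to\neg\beta\in\Th(\F_0)$ have no Lyndon interpolant, and let $P_1,\dots,P_m$ be its propositional symbols.
With fresh symbols $S_j$, obtain $\alpha^+$ and $\beta^+$ from $\alpha$ and $\beta$ by the replacements
\[
P_j\mapsto\Diamond_1(S_j\land X),\qquad\neg P_j\mapsto\Box_1(\neg S_j\lor Y).
\]
Suppose $X$ and $Y$ are disjoint, and interpret $P_j$ as $\Diamond_1(S_j\land X)$.
Then each literal follows from its replacement, so $\alpha^+\land\beta^+$ implies $\alpha\land\beta$.
By Lemma \ref{lem:disjoint}, $\neg(\xi\land\zeta)$ is valid on every frame which validates $\Th(\F_0)\otimes_\mu\Th(\F_1)$.
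We show that it does not belong to this logic.

Suppose it does.
Since $\Th(\F_1)$ is the least $\mu$-logic \cite{wal}, a derivation needs only Kozen's system and finitely many instances $\lambda(\varphi_1,\dots,\varphi_n)$ with $\lambda\in\Th(\F_0)$.
In the circuit, modality $1$ will be interpreted by $R_2$, so we treat it as the external modality.
For each instance, put $\lambda':=\lambda(\varphi_1^\flat,\dots,\varphi_n^\flat)$, reading the variables $Z_\chi$ as propositional symbols.
Then $\lambda'\in\Th(\F_0)$.
Let $\Gamma\in\Th(\F_0)$ be the conjunction of all results of substituting propositional formulas in $P_1,\dots,P_m$ for the symbols of the sentences $\lambda'$.
There are finitely many, up to equivalence.

Use primes and double primes for two fresh copies of the symbols $P_j$, and consider
\[
\alpha'\land\Box_0^*\Bigl(\Gamma'\land\bigwedge_{l\in\lit(\alpha)}(l'\to l)\Bigr)
\quad\text{and}\quad
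\beta''\land\Box_0^*\Bigl(\Gamma''\land\bigwedge_{l\in\lit(\beta)}(l''\to l)\Bigr).
\]
These sentences are jointly satisfiable on some frame, not necessarily in $\F_0$.
Otherwise Lyndon interpolation over all frames \cite{al} would separate them by a sentence with literals in $\lit(\alpha)\cap\lit(\neg\beta)$.
After erasing the primes, we would see that it interpolates $\alpha\to\neg\beta$ over $\F_0$.
So let $D$ be a model of both sentences at a world $r$ which generates it.

For $w\in D$ and $j\leq m$, put
\[
c(w,j):=\begin{cases}
a&\text{if }P_j\in\lit(\alpha)\text{ and }w\models P_j',\\
b&\text{if }\neg P_j\in\lit(\alpha)\text{ and }w\models\neg P_j',\\
h&\text{otherwise.}
\end{cases}
\]
Define $d(w,j)$ in the same way from $\beta$ and $P_j''$.
The value $a$ forces $w\models P_j$, and the value $b$ forces $w\models\neg P_j$.
So $(c(w,j),d(w,j))$ is a slot.

The template consists of $m$ disjoint copies $D\times\{j\}$ of the frame of $D$.
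For all $j$ and $j'$, we wire $(w,j')$ to $(r,j)$ along the slot $(c(w,j),d(w,j))$.
Grouped by $j$ and by slot, these are finitely many wires.
Let $S_j$ hold on the $j$th copy in every gate, $B$ throughout $a_0$ and $b_0$, and $T$ throughout $a_0$.
All other symbols are false.
This valuation is admissible.

By Lemma \ref{lem:flat}, the admissible value of $\lambda(\varphi_1,\dots,\varphi_n)$ is the ordinary value of $\lambda'$, with $Z_\chi$ interpreted as $[\chi]$.
Membership in $[\chi]$ depends only on the $R_2$-successors of a world.
In a gate $a_{k+1}$, these depend only on the values of the $P_j'$.
In a gate $b_{k+1}$, they depend only on the values of the $P_j''$.
In the other gates they are the same for all worlds.
So, on each copy of $D$, the value of $\lambda'$ is that of a conjunct of $\Gamma'$ or $\Gamma''$.
Thus all the instances hold everywhere, and so does $\neg(\xi\land\zeta)$.

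But the worlds $(r,j)$ satisfy $\xi$ in every $a_k$ and $\zeta$ in every $b_k$.
This is clear for $k=0$.
If it holds for $k$, then in $a_{k+1}$ the replacement of each $l\in\lit(\alpha)$ holds wherever $l'$ holds in $D$.
Formulas using only modality $0$ have their ordinary values by Lemma \ref{lem:flat}, so $\alpha^+(\xi,\zeta)$ holds at the worlds $(r,j)$ of $a_{k+1}$.
The argument for $b_{k+1}$ is the same.
Since the values of $\xi$ and $\zeta$ are admissible, $\xi\land\zeta$ holds at $(r,j)$ in $h_k$ for all large $k$.
This is a contradiction.
\end{proof}

Item 3 already applies to equivalence relations whose classes have at most two worlds.
Take $\alpha=Q\land\Diamond_0(\neg Q\land P)$ and $\beta=Q'\land\Diamond_0(\neg Q'\land\neg P)$.
An interpolant would have $P$ as its only literal, and would hold at the root of a two-world cluster where just the other world satisfies $P$.
Duplicate the root, make $P$ true at the original root, and merge the two $P$-worlds.
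The interpolant remains true, but the new model expands to a model of $\beta$.

For Item 4 we use an explicit template.
It is built on a failure of interpolation in $\mathsf{S4.3}$, a phenomenon discovered by Maksimova (see \cite{gm}).

\begin{proof}[Proof of Item 4 of the Main Theorem]
Put $\yes:=\Diamond_1(S\land X)$, $\no:=\Box_1(\neg S\lor Y)$, and
\begin{align*}
\alpha^+&:=\Diamond_0(P\land\neg Q\land\yes)\land\Box_0(Q\to\Box_0(P\to\no)),\\
\beta^+&:=\Diamond_0(Q\land\neg P\land\yes)\land\Box_0(P\to\Box_0(Q\to\no)).
\end{align*}
On a frame validating $\Th(\F_0)$, any two different $R_0$-successors of a world are $R_0$-related in some direction.
So if $\alpha^+\land\beta^+$ holds, one of the witnesses of the two diamonds satisfies $\yes\land\no$, and $X$ meets $Y$.
By Lemma \ref{lem:disjoint}, $\neg(\xi\land\zeta)$ is valid on all frames of $\Th(\F_0)\otimes_\mu\Th(\F_1)$.

Take a frame of $\F_1$ with an edge from $e$ to $f\neq e$.
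Let $\tuple{E,R_1}$ consist of four disjoint copies of it, with worlds $e_j$ and $f_j$ for $1\leq j\leq4$.
Let $R_0$ be reflexive, with further edges from every $e_j$ to $e_2$ and $e_4$.
Wire $f_1,f_2,f_3,f_4$ to the set $\{e_1,e_2,e_3,e_4\}$ along the slots $(a,h)$, $(b,h)$, $(h,a)$, $(h,b)$, respectively.
This time we interpret modality $0$ by $R_0\cup R_2$.
That is, we read $\Diamond_0\theta$ as $\Diamond_0\theta\lor\Diamond_2\theta$, and dually for $\Box_0$.
In every gate, let $S$ hold at the $f_j$, $P$ at $e_1,e_2$, and $Q$ at $e_3,e_4$.
Let $B$ hold throughout $a_0$ and $b_0$, and $T$ at $(a_0,f_1)$ and $(b_0,f_3)$.
All other symbols are false.

By Lemma \ref{lem:flat}, $1$-sentences have their ordinary values under all admissible valuations.
So all instances of $\Th(\F_1)$ hold everywhere.
The $0$-sentences also have their ordinary values.
Indeed, each world reaches at most five worlds along $R_0\cup R_2$, so their ordinary fixed-points are finite approximants and are admissible.

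In a gate $a_k$ or $h_k$, the worlds $f_3$ and $f_4$ have the same $R_2$-successors.
Mapping the third copy onto the fourth, and fixing the rest of $E$, gives a bisimulation for $R_0$ and $R_1$ which respects the valuation and all sets $[\chi]$ with $\chi$ external.
By Lemma \ref{lem:flat}, $e_3$ and $e_4$ satisfy the same sentences in this gate.
In a gate $b_k$, the same holds for $e_1$ and $e_2$.
Now consider the subframe generated by a world $(g,f_j)$ along $R_0\cup R_2$.
Identifying the two equivalent worlds is a bounded morphism onto an $\mathsf{S4.3}$ frame, namely a chain of two reflexive worlds followed by a two-world cluster.
Every other world lies in such a subframe or generates a single reflexive world.
So all instances of $\Th(\F_0)$ hold everywhere.
Hence so does every member of $\Th(\F_0)\otimes_\mu\Th(\F_1)$.

A world wired to a gate $g$ satisfies $\alpha^+(\xi,\zeta)$ if $\xi$ holds at $(g,f_1)$ and $\zeta$ holds at $(g,f_2)$.
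It satisfies $\beta^+(\xi,\zeta)$ if $\xi$ holds at $(g,f_3)$ and $\zeta$ holds at $(g,f_4)$.
By induction on $k$, it follows that $\xi$ holds at $(a_k,f_1)$ and $(b_k,f_3)$, and that $\zeta$ holds at $(a_k,f_2)$ and $(b_k,f_4)$.
By admissibility, all four statements hold in $h_k$ for large $k$.
So $(h_{k+1},f_1)$ satisfies $\xi\land\zeta$, and $\neg(\xi\land\zeta)$ is not in the logic.
\end{proof}

This also proves part (c) of the Corollary, since the system there is contained in the corresponding $\Th(\F_0)\otimes_\mu\Th(\F_1)$.
One sentence, whose only fixed-point operators are greatest fixed-points, witnesses all these cases.

Item 3 makes Lyndon interpolation necessary for completeness to survive fusion with $\mathsf{K}$.
We have not shown that it is sufficient, and leave this open in a more general form.
\begin{problem}
If $\Th(\F_0)$ and $\Th(\F_1)$ have Lyndon interpolation, is $\Th(\F_0)\otimes_\mu\Th(\F_1)$ equal to $\Th(\F_0\otimes\F_1)$?
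\end{problem}

\end{document}
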